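\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{The Optimal Delay of Linear Codes for Cache-Aided Relay Networks with Large Libraries and Many Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $N$ files broadcasts to $K_1$ relays, and each relay broadcasts to $K_2$ users of its own. Relays and users have caches of $M_1$ and $M_2$ files. We study the smallest transmission delay of linear codes, whose caches may hold arbitrary linear combinations of the library, as $N\to\infty$ with $M_1/N$ and $M_2/N$ fixed. We give an explicit family of schemes with uncoded placement. We prove that in this limit, with $(N-M_1)/(K_1+1)$ more files of memory per relay, the family matches every linear code on both layers at once. Letting $K_1\to\infty$ then gives the exact memory-rate region and the exact optimal delay of linear codes, for every $K_2$ and all cache sizes, with full-duplex or half-duplex relays. For linear codes and large libraries we also find where relay memory stops reducing the delay, for every finite $K_1$ and every integer $K_2M_2/N<K_2$. With full-duplex relays this happens at $M_1/N=s/(2s+1)$, where $s=\lfloor K_1/2\rfloor$. With half-duplex relays it happens only at $M_1=N$. The converse replaces the number of users that store a bit, which is undefined for coded caches, by the degrees of the solutions of a polynomial interpolation problem.
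\end{abstract}

\section{Introduction}

In a caching network, memories are filled before the demands are known, and their contents are used to shorten the later delivery. Maddah-Ali and Niesen (MN) showed that the memories also allow one coded packet to serve several users with different demands \cite{MN,MNdec}. On a single broadcast link with at least as many files as users, their scheme is optimal when the caches store uncoded pieces of files \cite{WTP,YMA}. For unrestricted caches the optimal rate is known within a factor of about two \cite{YMA2}. Coded caches are hard to analyze even for linear codes; see \cite{FT} for three users and three files.

Karamchandani \emph{et al.} \cite{KNMD} added a layer of cache-aided relays. They asked for the tradeoff between the two memories and the two rates, and whether lowering one rate must raise the other. They answered both questions up to constant multiplicative and additive gaps. Zhang \emph{et al.} \cite{Zhang} lowered the rate of the first layer. Wang, Wu, Cao and Chen \cite{WWCC}, whose paper is our starting point, let the two layers transmit concurrently and studied the resulting delay. Their schemes are shown there to be optimal within a constant factor. They also observed that relay memory can saturate: their centralized scheme does as well with $M_1=(K_1-1)N/K_1$ as with $M_1=N$. They did not determine the optimal delay or the least memory at which it saturates.

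Sharper results are available in special cases. Kong, Wu and Cheng \cite{KWC} found the optimal first-layer rate under uncoded placement on a one-parameter family of memory pairs. Peter \emph{et al.} \cite{PNR} proved optimality in some regimes of the related model with shared and private caches. Liu, Zhang and Xie \cite{LZX} studied the conflict between the layers for one relay and two users. Pandey \emph{et al.} \cite{PRR} used coded placement to improve on earlier schemes when $N\le K_1K_2$. Delivery time has also been studied in wireless models \cite{Kakar,Tao}. We know of no published work that determines the joint tradeoff for all cache sizes and an arbitrary number of users per relay.

This paper treats all linear codes, including codes that mix different files in the caches, in the limit $N\to\infty$. Within this class and this limit we prove the following.
\begin{itemize}
\item We determine the memory-rate region up to a shift of at most $1/(K_1+1)$ in $M_1/N$, and hence exactly as $K_1\to\infty$. The limiting region is generated by an explicit family of \emph{window schemes}, which use uncoded placement.
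\item We determine the optimal delay to the same precision, for both full-duplex and half-duplex relays.
\item For every finite $K_1$ and every integer $K_2M_2/N<K_2$, we find the exact saturation threshold. With full-duplex relays it is $N/3$ for two or three relays and is always below $N/2$. With half-duplex relays there is no saturation below $M_1=N$.
\end{itemize}
We make no optimality claim for nonlinear codes or for small libraries.

The converse uses several classical ideas. The degrees that we attach to a family of subspaces come from the splitting of vector bundles on the projective line \cite{Groth}, or equivalently from Forney's minimal bases \cite{Forney}. We sort the library by its cost to the server, as in a Harder--Narasimhan filtration \cite{HN}. Our dual variables solve an average-cost optimality equation for a birth--death chain \cite{Puterman}. One step resembles correlation rounding \cite{RT}. Every statement that we need from these sources is proved here by elementary arguments.

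Section~\ref{sec:model} defines the problem and Section~\ref{sec:prelim} recalls two known schemes. Section~\ref{sec:examples} gives examples and Section~\ref{sec:results} states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof3} contain the proofs, with three lemmas deferred to the appendices. Section~\ref{sec:concl} concludes.

\section{Problem Definition}\label{sec:model}

The server has $N$ independent files, each uniform on $\F^F$ for a finite field $\F$. The library is a vector in $\cW=\F^{NF}$, and $W_1,\dots,W_N:\cW\to\F^F$ are the projections onto the files. One noiseless broadcast link joins the server to the $K_1$ relays. Relay $i$ has its own noiseless broadcast link to $K_2$ users, which form \emph{cluster} $i$. User $j$ of cluster $i$ requests file $d^i_j$, and $\mathbf d$ is the vector of all requests. We write $[n]=\{1,\dots,n\}$ and
\[
m=M_1/N,\qquad t=K_2M_2/N .
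\]

\begin{Definition}
A \emph{linear code} consists of the following linear maps on $\cW$. The relay caches $Z_i$ have rank at most $M_1F$, and the user caches $Z^i_j$ have rank at most $M_2F$. For each $\mathbf d$ there are a server signal $X$ and relay signals $Y_i$ such that
\begin{equation}\label{eq:code}
\ker X\cap\ker Z_i\subseteq\ker Y_i,\qquad
\ker Y_i\cap\ker Z^i_j\subseteq\ker W_{d^i_j}.
\end{equation}
\end{Definition}

The first condition says that relay $i$ can compute its signal. The second says that each user can decode. Allowing a small error probability would change nothing, since a user for whom the second condition fails errs with probability at least $1/2$.

With $\mathbf d$ uniform on $[N]^{K_1K_2}$, define
\begin{equation}\label{eq:rates}
R_1=\frac{\E\rk X}{F},\qquad
R_2=\frac{\sum_i\E\rk Y_i}{K_1F},\qquad
R_0=\frac{\sum_i\E\dim Y_i(\ker Z_i)}{K_1F}.
\end{equation}
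We call $R_0$ the \emph{listening rate}. On $\ker Z_i$ the signal $Y_i$ is a function of the server symbols that relay $i$ hears, so the relay must hear at least $\dim Y_i(\ker Z_i)$ symbols. Our converses hold for the averages \eqref{eq:rates}, and our schemes meet their rates for every demand and every relay. All results therefore hold for worst-case rates too.

Time is slotted, and each link carries at most one symbol per slot. The schedule may depend on $\mathbf d$ but not on the file contents. A relay computes each symbol from its cache and from what it heard in earlier slots. A \emph{full-duplex} relay, as in \cite{WWCC}, hears every server symbol. A \emph{half-duplex} relay hears nothing in a slot in which it transmits. The \emph{delay} is the worst-case number of slots divided by $F$. In the two cases it is at least
\begin{equation}\label{eq:delay}
D^{\mathsf{FD}}=\max\{R_1,R_2\},\qquad D^{\mathsf{HD}}=\max\{R_1,R_0+R_2\}.
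\end{equation}

\begin{Definition}
A \emph{code sequence} is a sequence of linear codes with $K_1,K_2$ fixed and $N\to\infty$. The field and the file size may vary arbitrarily along it. The region $\cR_{K_1}$ is the set of tuples $(m,t,R_1,R_2,R_0)$ that bound from above the upper limits of these five parameters along some code sequence. The optimal delays $T^{\mathsf{FD}}_{K_1}(m,t)$ and $T^{\mathsf{HD}}_{K_1}(m,t)$ are the smallest upper limits of the delay along code sequences whose memory parameters have upper limits at most $m$ and $t$.
\end{Definition}

These minima exist by a diagonal argument.

\section{Preliminary: Concurrent Coded Caching}\label{sec:prelim}

For integers $0\le a\le K$ let
\[
r_K(a)=\frac{K-a}{a+1}.
\]
Extend $r_K$ linearly between integers and by zero beyond $K$. It is convex and nonincreasing.

\begin{itemize}
\item \emph{The MN scheme} \cite{MN} with $K$ users and integer parameter $b$ splits each file into equal pieces $W_{n,T}$, one for each $b$-subset $T\subseteq[K]$. The users in $T$ store $W_{n,T}$. For each $(b+1)$-subset $S$, the sender broadcasts $\sum_{j\in S}W_{d_j,S\setminus\{j\}}$. Each user stores a fraction $b/K$ of the library, and the rate is $r_K(b)$.

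\item \emph{The concurrent centralized scheme} \cite{WWCC} needs $K_1m$ and $t=b$ to be integers. It splits each file into equal parts, one for each set of $K_1m$ relays, and those relays store that part. Every cluster runs the MN scheme with parameter $b$ on every part. A relay can form the MN signal of any cluster on the parts that it stores. For each set $Q$ of $K_1m+1$ relays, the server sends the sum over $i\in Q$ of the MN signal of cluster $i$ on part $Q\setminus\{i\}$. Relay $i$ needs only the sums with $i\in Q$, and from them it completes its own MN signal. The rates are
\begin{equation}\label{eq:product}
R_1=r_{K_1}(K_1m)\,r_{K_2}(b),\qquad R_2=r_{K_2}(b),\qquad R_0=(1-m)\,r_{K_2}(b).
\end{equation}
Memory sharing extends \eqref{eq:product} to all $m\in[0,1]$.
\end{itemize}

Rates are turned into delays by block pipelining, as in \cite{WWCC}.

\begin{lemma}\label{lem:pipe}
Suppose that for every demand the server sends at most $R_1F$ symbols. Suppose also that each relay sends at most $R_2F$ symbols, computed from its cache and from at most $R_0F$ of the server's symbols. Then delays arbitrarily close to \eqref{eq:delay} are achievable with the same cache sizes.
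\end{lemma}
\begin{proof}
Run $B$ copies of the code on files that are $B$ times longer. Use $B+1$ frames of $\lfloor DF\rfloor$ slots, where $D$ is the relevant quantity in \eqref{eq:delay}. In frame $u$ the server sends copy $u$ and the relays send copy $u-1$. A half-duplex relay transmits in the slots in which it has nothing to hear. Let $B\to\infty$.
\end{proof}

\section{Motivations and Examples}\label{sec:examples}

\subsection{Letting Relays and Users Share the Cancellation}

In the concurrent scheme, the relay removes all terms meant for other clusters. In the pipeline-forward scheme of \cite{WWCC}, the users remove them. It is better to let this choice vary from packet to packet and from cluster to cluster.

\begin{Example}\label{ex:window}
Let $K_2=2$ and $M_2=N/4$, so $t=1/2$. Relays that hold the whole library achieve delay $r_2(1/2)=5/4$.

Independently in each cluster, assign each file symbol to nobody with probability $25/81$, to one of the two users with probability $40/81$, and to the relay with probability $16/81$. Let one of the two users also store each symbol in a fraction $1/32$ of the relay's content. Then $m=16/81$ and $t=1/2$.

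A server packet may serve zero, one or two users of a given cluster. If it serves one, that user cancels the terms meant for other clusters. If it serves two, the relay cancels them. Section~\ref{sec:window} arranges this with $R_1\le5/4$ and $R_2=5/4$ for every $K_1$. So here the full-library delay is reached with $M_1<N/5$.
\end{Example}

\subsection{Counting Copies in Coded Caches}

Converses for uncoded placement classify the bits by the number of users that store them. Coded caches have no such classification, but they have a substitute. Let $U_1,\dots,U_K$ be the kernels of $K$ caches, and fix distinct scalars $z_1,\dots,z_K$. Consider the vector polynomials $v(z)$ with
\[
v(z_j)\in U_j\qquad\text{for all }j\in[K].
\]
If a coordinate is stored uncoded by exactly $a$ users, that coordinate of $v$ has $a$ forced roots. Its smallest possible degree is then $a$. So degrees count copies.

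\begin{Example}\label{ex:lines}
Let three users store $x$, $y$ and $x-y$. The solutions of degree at most $0$, $1$ and $2$ form spaces of dimensions $0$, $1$ and $3$. The same dimensions arise from two uncoded symbols, one stored once and the other stored twice.
\end{Example}

We show that these degrees obey the decoding constraints that copy counts obey. In a two-layer network we must also track how costly each part of the library is for the server. That cost defines a chain of subspaces, which may be in general position with respect to the caches. Lemma~\ref{lem:profile} handles the degrees and the chain together.

\section{Main Results}\label{sec:results}

A \emph{window} is a pair of integers $0\le l<k\le K_2$. For $\nu>0$, let $\pi$ be the probability distribution
\begin{equation}\label{eq:pi}
\pi_a\propto\binom{K_2}{a}\nu^{-a},\qquad l\le a\le k.
\end{equation}
A \emph{mode} is a pair $(\beta,b)\in\{(1,0),(1,1),\dots,(1,K_2),(0,K_2)\}$. A window, a value of $\nu$ and a mode define the point
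\begin{equation}\label{eq:point}
\begin{gathered}
m=\beta\pi_k,\qquad t=\sum_{a=l}^{k-1}a\pi_a+b\pi_k,\qquad R_1=\nu,\\
R_0=\sum_{a=l}^{k-1}r_{K_2}(a)\pi_a,\qquad R_2=R_0+r_{K_2}(b)\pi_k .
\end{gathered}
\end{equation}
Let $\cS$ be the closure of the set of tuples $(m,t,R_1,R_2,R_0)$ that are coordinatewise at least some convex combination of these points. The set $\cS$ depends only on $K_2$. Put
\[
m^+=m+\frac{1-m}{K_1+1}.
\]

\begin{theorem}[Region of linear codes for large libraries]\label{thm:region}
For all $K_1,K_2\ge1$ we have $\cS\subseteq\cR_{K_1}$, and uncoded placement suffices for this inclusion. Conversely,
\[
(m,t,R_1,R_2,R_0)\in\cR_{K_1}\quad\Longrightarrow\quad(m^+,t,R_1,R_2,R_0)\in\cS .
\]
In particular, $\bigcap_{K_1}\cR_{K_1}=\cS$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof1} for the first two statements. The last follows from them because $\cS$ is closed.
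\end{proof}

Some members of the family are versions of known schemes in which the clusters are filled independently. The window $(0,K_2)$ with mode $(0,K_2)$ is the decentralized MN scheme \cite{MNdec} run over all users. With mode $(1,0)$, the same window corresponds to the first construction of \cite{KWC}. The window $(b,b+1)$ with mode $(1,b)$ corresponds to the concurrent scheme of \cite{WWCC}.

For $\ast\in\{\mathsf{FD},\mathsf{HD}\}$, let $T^\ast_\infty(m,t)$ be the minimum of $D^\ast$ over the tuples of $\cS$ with first coordinates $(m,t)$. It is $+\infty$ if there are no such tuples.

\begin{theorem}[Delay of linear codes for large libraries]\label{thm:delay}
For $\ast\in\{\mathsf{FD},\mathsf{HD}\}$, $0\le m\le1$ and $0\le t\le K_2$,
\[
T^\ast_\infty(m^+,t)\le T^\ast_{K_1}(m,t)\le T^\ast_\infty(m,t),
\qquad
\lim_{K_1\to\infty}T^\ast_{K_1}(m,t)=T^\ast_\infty(m,t).
\]
\end{theorem}
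\begin{proof}
For the upper bound, apply Lemma~\ref{lem:pipe} to the schemes of Section~\ref{sec:window}. For the lower bound, take an optimal code sequence and pass to a subsequence along which the three rates converge. Then apply \eqref{eq:delay} and Theorem~\ref{thm:region}. Finally, $\cS$ is closed and $R_0$ may be capped at $R_2$ without leaving $\cS$. So $T^\ast_\infty$ is lower semicontinuous by compactness, and the limit follows from $m^+\to m$.
\end{proof}

On the face where the second layer is optimal, we can remove the shift for integer $t$.

\begin{theorem}[Exact saturation threshold of linear codes for large libraries]\label{thm:threshold}
Let $K_1\ge1$, $b\in\{0,\dots,K_2-1\}$ and $0\le m\le1$. Every tuple of $\cR_{K_1}$ with $t=b$ has $R_2\ge r_{K_2}(b)$. The tuple $(m,b,R_1,r_{K_2}(b),R_0)$ lies in $\cR_{K_1}$ if and only if
\begin{equation}\label{eq:face}
R_1\ge r_{K_1}(K_1m)\,r_{K_2}(b)\quad\text{and}\quad R_0\ge(1-m)\,r_{K_2}(b).
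\end{equation}
Hence the delay with the full library at the relays is $r_{K_2}(b)$, and with $s=\lfloor K_1/2\rfloor$,
\[
T^{\mathsf{FD}}_{K_1}(m,b)=r_{K_2}(b)\iff m\ge\frac{s}{2s+1},
\qquad
T^{\mathsf{HD}}_{K_1}(m,b)=r_{K_2}(b)\iff m=1 .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof3}.
\end{proof}

Thus, among linear codes with an optimal second layer, the concurrent scheme of \cite{WWCC} has the optimal first layer. Its threshold is lower than the value $(K_1-1)/K_1$ given there for $K_1\ge2$, because a relay need not spend its own link's time on packets for other relays.

The threshold is not monotone in $M_2$. For $K_2=2$ and many relays, Theorem~\ref{thm:threshold} puts it near $N/2$ both at $M_2=0$ and at $M_2=N/2$. At $M_2=N/4$ it is below $N/5$, by Example~\ref{ex:window} and the bound \eqref{eq:single} below.

\section{Proof of Theorem~\ref{thm:region}}\label{sec:proof1}

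From here on we write $n=K_1$, $K=K_2$ and $r=r_K$.

\subsection{The Window Scheme}\label{sec:window}

Fix a window $(l,k)$, a rational $\nu>0$ and a mode $(\beta,b)$. Split each file $W_u$ into subfiles $W_{u,\mathbf T}$. The index is $\mathbf T=(T_1,\dots,T_n)$, with $T_i\subseteq[K]$ and $l\le|T_i|\le k$. The size of $W_{u,\mathbf T}$ is proportional to $\nu^{-\sum_i|T_i|}$. For a uniformly chosen file symbol, the numbers $|T_i|$ are then independent with law $\pi$.

\emph{Placement.} If $|T_i|<k$, the users of cluster $i$ that belong to $T_i$ store the subfile. The subfiles with $|T_i|=k$ form the \emph{top part} of the file for cluster $i$. The users of that cluster store the top parts by the MN placement with parameter $b$. Relay $i$ stores the top parts if $\beta=1$, and stores nothing otherwise. This gives $m$ and $t$ as in \eqref{eq:point}.

\emph{Delivery.} For each index $\mathbf S$ with some $|S_i|>l$, the server sends
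\[
X_{\mathbf S}=\sum_{i:\,|S_i|>l}\ \sum_{j\in S_i}W_{d^i_j,\,\mathbf S-(i,j)},
\]
where $\mathbf S-(i,j)$ is $\mathbf S$ with $j$ removed from $S_i$. Every term is $\nu$ times as long as a subfile with index $\mathbf S$. So the server sends at most $\nu F$ symbols.

Relay $i$ listens to the packets with $|S_i|>l$ and forwards them. Their total length is $\nu(1-\pi_l)F$. This equals $R_0F$, because
\begin{equation}\label{eq:balance}
r(a)\pi_a=\nu\pi_{a+1},\qquad l\le a<k .
\end{equation}
In such a packet, every term meant for another cluster has $i$-th index $S_i$. There are three cases.
\begin{itemize}
\item If $|S_i|<k$, the users in $S_i$ store these terms.
\item If $|S_i|=k$ and $\beta=1$, the relay subtracts them before forwarding.
\item If $|S_i|=k$ and $\beta=0$, all users of the cluster store them.
\end{itemize}
User $j\in S_i$ also stores the terms meant for the other users in $S_i$. So it recovers $W_{d^i_j,\mathbf S-(i,j)}$. As $\mathbf S$ varies, it recovers every missing subfile outside the top part.

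The relay delivers the top parts by the MN scheme, at rate $r(b)\pi_k$. This rate is zero when $\beta=0$. Thus \eqref{eq:point} is achieved for every $N$ and every demand. Memory sharing and rational approximation give $\cS\subseteq\cR_n$.

\subsection{Degree Profiles}

For the converse, extend all maps to the algebraic closure of the field, which we again call $\F$. Ranks and the conditions \eqref{eq:code} are unchanged, and the field is now infinite.

A \emph{system} is a finite-dimensional space $V$ with subspaces $U_1,\dots,U_K$ and a flag
\[
0=V_0\subseteq V_1\subseteq\dots\subseteq V_J=V .
\]
The flag is \emph{trivial} if $J=1$. A \emph{position} is a pair $(\tau,a)\in[J]\times\{0,\dots,K\}$. A total order on positions is \emph{admissible} if it is increasing in each coordinate and puts the positions with $a=K$ last.

Fix an admissible order and distinct $z_1,\dots,z_K\in\F$. For an initial segment $D$ of the order, define the space of vector polynomials
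\[
\cE(D)=\Big\{v\in\sum_{(\tau,a)\in D}z^aV_\tau:\ v(z_j)\in U_j\text{ for all }j\Big\}.
\]
If $D$ ends at $(\tau,a)$, the coefficients of $z^a$ of these polynomials form a subspace of $V_\tau$. Let $\ell(\tau,a)$ be the dimension of its image in $V_\tau/V_{\tau-1}$. The \emph{profile} of the system is
\[
p(\tau,a)=\ell(\tau,a)-\ell(\tau,a-1),\qquad\ell(\tau,-1)=0 .
\]
For uncoded caches and a flag of coordinate subspaces, $p(\tau,a)$ counts the coordinates in step $\tau$ of the flag that are stored $a$ times. In general we do not need $p\ge0$. For a trivial flag we omit $\tau$.

Call a sequence \emph{valley-shaped} if it is nonincreasing up to some index and nondecreasing from that index on. Call $D$ \emph{proper} if it has no position with $a=K$.

\begin{lemma}\label{lem:profile}
Every system with an admissible order has the following properties.
\begin{enumerate}
\item[(a)] $0\le\ell(\tau,a)\le\ell(\tau,K)=\dim V_\tau/V_{\tau-1}$, and $\sum_{\tau,a}a\,p(\tau,a)=\sum_j\codim U_j$. If the flag is trivial, then $p\ge0$.
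\item[(b)] If $g$ is valley-shaped on $\{0,\dots,K\}$, then $\sum_a g(a)p(\tau,a)\ge\ell(\tau,K)\min g$.
\item[(c)] For every proper initial segment $D$,
\[
\sum_j\dim\{v(z_j):v\in\cE(D)\}\ge\sum_{(\tau,a)\in D}(K-a)\,p(\tau,a).
\]
\item[(d)] Let $\Phi,\Psi_1,\dots,\Psi_K$ be linear maps on $V$ with $\ker\Phi\cap U_j\subseteq\ker\Psi_j$. Define the \emph{image system} to have space $\Phi(V)$, subspaces $\Phi(U_j\cap\ker\Psi_j)$ and flag $\Phi(V_\tau)$. Let $\tilde\ell,\tilde p$ be its numbers for the same order. For every proper initial segment $D$,
\[
\sum_{(\tau,a)\in D}(a+1)\,\tilde p(\tau,a+1)\ge\sum_j\dim\Psi_j(A_j),
\]
where $A_j=\{v(z_j):v\in\cE(D),\ \Psi_{j'}v(z_{j'})=0\text{ for all }j'\ne j\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:profile}.
\end{proof}

Write $D=\{(\tau,a):a\le\kappa_\tau\}$, where $-1\le\kappa_\tau\le K-1$. Summation by parts gives
\begin{align}
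\sum_D(K-a)\,p(\tau,a)&=\sum_\tau(K-1-\kappa_\tau)\,\ell(\tau,\kappa_\tau)+\sum_D\ell(\tau,a),\label{eq:parts1}\\
\sum_D(a+1)\,p(\tau,a+1)&=\sum_\tau(\kappa_\tau+1)\,\ell(\tau,\kappa_\tau+1)-\sum_D\ell(\tau,a).\label{eq:parts2}
\end{align}

The \emph{system of cluster $i$} has $V=\cW$, $U_j=\ker Z^i_j$, and a flag of our choice. Its image system is taken with $\Phi=Y_i$ and $\Psi_j=W_{d^i_j}$. Let $\E_i$ denote expectation over the demands of cluster $i$, with all other demands fixed.

\begin{lemma}\label{lem:cluster}
If the flag does not depend on the demands of cluster $i$, then for every proper initial segment $D$,
\begin{equation}\label{eq:cluster}
N\,\E_i\sum_D(a+1)\,\tilde p(\tau,a+1)\ge\sum_D(K-a)\,p(\tau,a)-K^2F .
\end{equation}
\end{lemma}
\begin{proof}
The space $A_j$ of Lemma~\ref{lem:profile}(d) has codimension at most $KF$ in $\{v(z_j):v\in\cE(D)\}$. It does not depend on $d^i_j$. Every subspace $A\subseteq\cW$ satisfies $\sum_{u=1}^N\dim W_u(A)\ge\dim A$. Hence $N\,\E_i\dim W_{d^i_j}(A_j)\ge\E_i\dim A_j$. Now combine parts (c) and (d).
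\end{proof}

Let $f\ge0$ be a weight on the positions with $a<K$ that is nonincreasing along the order. It is a nonnegative combination of indicators of proper initial segments, with coefficients that sum to $\max f$. Therefore
\begin{equation}\label{eq:weighted}
N\,\E_i\sum_{\tau,\,a<K}f(\tau,a)(a+1)\,\tilde p(\tau,a+1)\ge\sum_{\tau,\,a<K}f(\tau,a)(K-a)\,p(\tau,a)-K^2F\max f .
\end{equation}
Take the trivial flag and $f(a)=1/(a+1)$. By Lemma~\ref{lem:profile}(a), $p/(NF)$ is then a probability distribution with mean at most $t$. Jensen's inequality gives
\begin{equation}\label{eq:single}
\E\rk Y_i/F\ge r(t)-K^2/N\qquad\text{for every }i .
\end{equation}

\subsection{Prices}

The set $\cS$ is closed, convex and closed upwards. So it suffices to prove the converse against each vector of nonnegative weights. Fix $\lambda,\mu,\xi,\rho_2,\rho_0\ge0$, and let
\[
\sigma=\inf_{\cS}\,(\lambda m+\mu t+\xi R_1+\rho_2R_2+\rho_0R_0).
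\]
We must show that, along every code sequence,
\begin{equation}\label{eq:goal}
\liminf\,(\lambda m^++\mu t+\xi R_1+\rho_2R_2+\rho_0R_0)\ge\sigma .
\end{equation}
We may assume $\xi>0$. Indeed, $\sigma$ is nondecreasing in $\xi$, so for a tuple of $\cR_n$ the case $\xi=0$ follows by letting $\xi\downarrow0$.

Define
\begin{gather*}
\rho=\rho_0+\rho_2,\qquad c(a)=\mu a+\rho\,r(a),\\
c_*=\min_{0\le b\le K}\{\mu b+\rho_2r(b)\},\qquad\Lambda=\min\{\lambda+c_*,\ \mu K\}.
\end{gather*}
With the best mode, the point \eqref{eq:point} has weighted cost
\begin{equation}\label{eq:cost}
\xi\nu+\sum_{a=l}^{k-1}\pi_ac(a)+\pi_k\Lambda\ \ge\ \sigma .
\end{equation}
Letting $\nu\to0$ shows that $\Lambda\ge\sigma$.

\begin{lemma}\label{lem:price}
For each $\nu>0$ there are numbers $\phi$ and $0=\Theta(0)\le\dots\le\Theta(K)\le K\Lambda$ with $\phi+\nu\Theta(K)=\Lambda$, such that:
\begin{enumerate}
\item[(a)] $f(a)=(\rho+\Theta(a+1))/(a+1)$ is nonincreasing on $\{0,\dots,K-1\}$;
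\item[(b)] $g(a)=\mu a+(K-a)f(a)-\nu\Theta(a)$ is valley-shaped and at least $\phi$ on $\{0,\dots,K\}$, where the middle term is zero at $a=K$;
\item[(c)] $\phi+\xi\nu\ge\sigma$;
\item[(d)] for each $a$, the number $\Theta(a)$ is nonincreasing in $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

One can read $\Theta(a)$ as the price of a place in a server packet that can serve $a$ users of one cluster. Then $f(a)$ is the price of delivering a symbol that $a$ users store.

\subsection{The Second Layer}

Fix $\epsilon>0$, put $\nu_\tau=\tau\epsilon$, and choose an integer $L\ge1$ with $\xi\nu_L\ge\sigma$. For $\tau\in[L]$, let $\phi_\tau,\Theta_\tau,f_\tau,g_\tau$ be given by Lemma~\ref{lem:price} at $\nu_\tau$. Put
\[
\theta_\tau(a)=\Theta_\tau(a+1)-\Theta_\tau(a),\qquad
f_{L+1}(a)=\frac{\rho_2}{a+1},\qquad g_{L+1}(a)=\mu a+\rho_2r(a).
\]
None of these choices depends on the code. Below, $o(\cdot)$ refers to $N\to\infty$.

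We first sort the library by its cost to the server. For a subspace $A\subseteq\cW$ let $h(A)=\E\dim X(A)$. Set $\cF_0=0$. For $\tau\in[L]$, let $\cF_\tau$ minimize $Nh(A)-\nu_\tau\dim A$ among the subspaces $A\supseteq\cF_{\tau-1}$. A minimizer exists because this function takes finitely many values. Set $\cF_{L+1}=\cW$ and $\delta_\tau=\dim\cF_\tau/\cF_{\tau-1}$. By minimality,
\begin{align}
N\big(h(\cF_\tau)-h(\cF_{\tau-1})\big)&\le\nu_\tau\delta_\tau &&(\tau\le L),\label{eq:H1}\\
N\big(h(A)-h(\cF_{\tau-1})\big)&\ge\nu_{\tau-1}\dim A/\cF_{\tau-1} &&(A\supseteq\cF_{\tau-1},\ \tau\le L+1).\label{eq:H2}
\end{align}
Taking $A=\cF_\tau$ in \eqref{eq:H2} and summing gives
\begin{equation}\label{eq:R1}
R_1NF\ge\sum_{\tau=1}^{L+1}\nu_{\tau-1}\delta_\tau .
\end{equation}

Give cluster $i$ the flag
\[
V^i_\tau=\cF_\tau\cap\ker Z_i\quad(\tau\le L),\qquad V^i_{L+1}=\cW,
\]
and put $\delta^i_\tau=\dim V^i_\tau/V^i_{\tau-1}$. These flags do not depend on $\mathbf d$. For $\tau\le L$, the quotient $V^i_\tau/V^i_{\tau-1}$ embeds in $\cF_\tau/\cF_{\tau-1}$, so $\delta^i_\tau\le\delta_\tau$.

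Order the positions with $a<K$ by decreasing $f_\tau(a)$, breaking ties lexicographically. Put the positions $(\tau,K)$ last, in order of $\tau$. This order is admissible by Lemma~\ref{lem:price}(a) and (d). Write $\ell_i,p_i$ and $\tilde\ell_i,\tilde p_i$ for the numbers of cluster $i$ and of its image system. The memory constraints give
\begin{equation}\label{eq:memory}
\sum_{\tau,a}a\,p_i(\tau,a)\le tNF,\qquad\sum_{\tau\le L}(\delta_\tau-\delta^i_\tau)\le\rk Z_i\le mNF .
\end{equation}

Apply \eqref{eq:weighted} with the weight $f_\tau(a)$. On the left, $(a+1)f_\tau(a)$ equals $\rho_2+\rho_0+\Theta_\tau(a+1)$ for $\tau\le L$, and equals $\rho_2$ for $\tau=L+1$. We also have
\[
\sum_{a\ge1}\tilde p_i(\tau,a)\le\dim Y_i(V^i_\tau)/Y_i(V^i_{\tau-1}),\qquad V^i_L\subseteq\ker Z_i .
\]
Summing the $\Theta$ terms by parts, we obtain
\begin{equation}\label{eq:layer2}
N\,\E\big[\rho_2\rk Y_i+\rho_0\dim Y_i(\ker Z_i)+\Gamma_i\big]\ge\sum_{\tau,\,a<K}(K-a)f_\tau(a)p_i(\tau,a)-o(NF),
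\end{equation}
where
\[
\Gamma_i=\sum_{\tau\le L}\sum_{a<K}\theta_\tau(a)\big(\tilde\ell_i(\tau,K)-\tilde\ell_i(\tau,a)\big).
\]

\subsection{The First Layer}

All relays hear the same server signal, and this limits $\sum_i\Gamma_i$. The server signal depends on the demands, so we cannot apply \eqref{eq:H2} to subspaces that also depend on them. The next lemma shows that this dependence costs at most one cluster's contribution.

\begin{lemma}\label{lem:decouple}
Let $B_1,\dots,B_n$ be fixed subspaces of a finite-dimensional space $\Omega$. On a finite probability space, let $B'_i\subseteq B_i$ be independent random subspaces of codimension at most $q$ in $B_i$. Let $\Phi$ be a random linear map on $\Omega$, which may depend on all the $B'_i$. Suppose that $\gamma\ge0$ and that $\E\dim\Phi(A)\ge\gamma\dim A$ for every fixed subspace $A$. Then for every $\eta>0$,
\[
\sum_i\E\dim\Phi(B'_i)\ge\gamma\Big(\sum_i\dim B_i-\dim\Omega\Big)-\frac{\gamma n^2q}{\eta}-\eta n^3q .
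\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:decouple}.
\end{proof}

Fix $\tau\le L$ and $a<K$. Let $D$ be the initial segment that ends at $(\tau,a)$, and let $\cE_i(D)$ be the corresponding space for cluster $i$. Put $\Omega=\cF_\tau/\cF_{\tau-1}$.

Let $B_i\subseteq\Omega$ be the image of the $z^a$-coefficients of $\cE_i(D)$. Then $\dim B_i=\ell_i(\tau,a)$. Let $C_i\subseteq V^i_\tau$ consist of the $z^a$-coefficients of those $v\in\cE_i(D)$ that satisfy
\[
W_{d^i_j}v(z_j)=0\qquad\text{for all }j,
\]
and let $B'_i$ be the image of $C_i$ in $\Omega$. The space $B'_i$ has codimension at most $KF$ in $B_i$. It depends only on the demands of cluster $i$, so the $B'_i$ are independent.

For each such $v$, the polynomial $Y_iv$ lies in the space $\cE(D)$ of the image system. Let $\Phi:\Omega\to X(\cF_\tau)/X(\cF_{\tau-1})$ be the map induced by $X$. Then
\begin{align*}
\tilde\ell_i(\tau,K)-\tilde\ell_i(\tau,a)
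&\le\dim Y_i(V^i_\tau)/Y_i(V^i_{\tau-1}+C_i)\\
&\le\dim X(V^i_\tau)/X(V^i_{\tau-1}+C_i)\\
&\le\dim X(V^i_\tau)-\dim X(V^i_{\tau-1})-\dim\Phi(B'_i).
\end{align*}
The second line holds because $Y_i$ factors through $X$ on $\ker Z_i$. The third holds because $V^i_{\tau-1}\subseteq\cF_{\tau-1}$.

By \eqref{eq:H2}, Lemma~\ref{lem:decouple} applies with $\gamma=\nu_{\tau-1}/N$ and $q=KF$. Taking $\eta=N^{-1/2}$ gives
\[
N\sum_i\E\big[\tilde\ell_i(\tau,K)-\tilde\ell_i(\tau,a)\big]
\le N\sum_i\big(h(V^i_\tau)-h(V^i_{\tau-1})\big)-\nu_{\tau-1}\Big(\sum_i\ell_i(\tau,a)-\delta_\tau\Big)+o(NF).
\]
Multiply this by $\theta_\tau(a)\ge0$, and sum over $a<K$ and $\tau\le L$. We simplify the result in three steps.

First, $h(V^i_\tau)\le h(\cF_\tau)$, and $\Theta_\tau(K)$ is nonnegative and nonincreasing in $\tau$. Summation by parts and \eqref{eq:H1} give
\[
N\sum_{\tau\le L}\Theta_\tau(K)\big(h(V^i_\tau)-h(V^i_{\tau-1})\big)\le\sum_{\tau\le L}\nu_\tau\Theta_\tau(K)\delta_\tau .
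\]
Second, replacing $\nu_{\tau-1}$ by $\nu_\tau$ costs at most $\epsilon nK\Lambda NF$. Third,
\[
\sum_{a<K}\theta_\tau(a)\ell_i(\tau,a)=\Theta_\tau(K)\delta^i_\tau-\sum_a\Theta_\tau(a)p_i(\tau,a).
\]
Since $\nu_\tau\Theta_\tau(K)=\Lambda-\phi_\tau$, we arrive at
\begin{equation}\label{eq:layer1}
\begin{aligned}
N\sum_i\E\,\Gamma_i\le{}&\sum_{\tau\le L}(\Lambda-\phi_\tau)\Big(\delta_\tau+\sum_i(\delta_\tau-\delta^i_\tau)\Big)
+\sum_i\sum_{\tau\le L}\sum_a\nu_\tau\Theta_\tau(a)p_i(\tau,a)\\
&+\epsilon nK\Lambda NF+o(NF).
\end{aligned}
\end{equation}

\subsection{Combining the Two Layers}

Let $C=\lambda m+\mu t+\rho_2R_2+\rho_0R_0$, evaluated at the parameters of the code. Sum \eqref{eq:layer2} over $i$, and use \eqref{eq:memory} and \eqref{eq:layer1}. This gives
\begin{equation}\label{eq:combine}
nCNF\ge\sum_i\Xi_i-\sum_{\tau\le L}(\Lambda-\phi_\tau)\delta_\tau-\epsilon nK\Lambda NF-o(NF),
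\end{equation}
where
\[
\Xi_i=\sum_{\tau\le L+1}\sum_ag_\tau(a)p_i(\tau,a)+\sum_{\tau\le L}(\lambda-\Lambda+\phi_\tau)(\delta_\tau-\delta^i_\tau).
\]
Each $g_\tau$ is valley-shaped; for $\tau=L+1$ this follows from convexity. By Lemma~\ref{lem:profile}(b), the first sum in $\Xi_i$ is at least $\sum_{\tau\le L}\phi_\tau\delta^i_\tau+c_*\delta^i_{L+1}$. Moreover,
\[
\delta^i_{L+1}\ge\sum_{\tau\le L}(\delta_\tau-\delta^i_\tau),\qquad c_*\ge0,\qquad\lambda+c_*\ge\Lambda .
\]
Hence $\Xi_i\ge\sum_{\tau\le L}\phi_\tau\delta_\tau$.

Add $\Lambda NF$ to both sides of \eqref{eq:combine}, and then add $(n+1)\xi$ times \eqref{eq:R1}. Since $\sum_{\tau\le L+1}\delta_\tau=NF$,
\begin{align*}
nC+\Lambda+(n+1)\xi R_1
&\ge\frac{n+1}{NF}\Big(\sum_{\tau\le L}(\phi_\tau+\xi\nu_{\tau-1})\delta_\tau+\xi\nu_L\delta_{L+1}\Big)-\epsilon nK\Lambda-o(1)\\
&\ge(n+1)(\sigma-\xi\epsilon)-\epsilon nK\Lambda-o(1).
\end{align*}
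The last step uses Lemma~\ref{lem:price}(c) and the choice of $L$.

Finally, \eqref{eq:single} gives $c_*\le\mu t+\rho_2R_2+o(1)$. So
\[
\Lambda\le\lambda+\mu t+\rho_2R_2+\rho_0R_0+o(1).
\]
Substitute this bound and divide by $n+1$. The coefficient of $\lambda$ becomes $(nm+1)/(n+1)=m^+$. Letting $N\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:goal}, and with it Theorem~\ref{thm:region}. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{sec:proof3}

The bound $R_2\ge r(b)$ follows from \eqref{eq:single}, and \eqref{eq:product} shows that \eqref{eq:face} is sufficient. For necessity, take a code sequence with $M_1/N\le m+o(1)$, $t\le b+o(1)$ and $R_2\le r(b)+o(1)$. By \eqref{eq:single}, every relay has $\E\rk Y_i/F=r(b)+o(1)$. We show that each relay then behaves like a single-layer user that requests a message of size $r(b)F$.

\subsection{Structure of an Optimal Second Layer}

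Fix a cluster $i$ and use the trivial flag. Put $P(a)=p(a)/(NF)$ and $\tilde P(a)=\E\,\tilde p(a)/F$. Both are nonnegative. By \eqref{eq:cluster}, for $0\le k<K$,
\[
\Delta_k:=\sum_{a\le k}\big[(a+1)\tilde P(a+1)-(K-a)P(a)\big]\ge-o(1).
\]
Summation by parts gives
\[
\frac{\E\rk Y_i}{F}=\tilde P(0)+\sum_aP(a)r(a)+\sum_{k<K-1}\frac{\Delta_k}{(k+1)(k+2)}+\frac{\Delta_{K-1}}{K}.
\]
On the integers $0,\dots,K$, the function $r$ is strictly convex and strictly decreasing. So some line of negative slope lies below $r$ and touches it only at $b$. The mean of $P$ is at most $b+o(1)$. The identity therefore forces $P(b)=1-o(1)$, $\tilde P(0)=o(1)$ and $\Delta_k=o(1)$ for all $k$. If $b\ge1$, the case $k=b-1$ gives $\tilde P(a)=o(1)$ for $1\le a\le b$. Thus
\begin{equation}\label{eq:rigid}
\ell(b)=NF-o(NF),\qquad\E\,\tilde\ell(b)=o(F).
\end{equation}

We draw two consequences. For the first, let $G_i$ consist of the $z^b$-coefficients of the polynomials $v$ of degree at most $b$ with $v(z_j)\in\ker Z^i_j\cap\ker W_{d^i_j}$ for all $j$. This space depends only on the demands of cluster $i$. It satisfies $\dim G_i\ge\ell(b)-KF$ and $\dim Y_i(G_i)\le\tilde\ell(b)$. Hence
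\begin{equation}\label{eq:G}
\codim G_i=o(NF),\qquad\E\dim Y_i(G_i)=o(F).
\end{equation}

For the second, let $A\subseteq\cW$ be a subspace that may depend on the demands of the other clusters only. We claim that
\begin{equation}\label{eq:expand}
\E\dim Y_i(A)\ge\frac{r(b)}{N}\,\E\dim A-o(F).
\end{equation}
Use the flag $V_1=A$, $V_2=\cW$. Order the positions first by $a$ and then by $\tau$. In this order $\tilde\ell(1,a)+\tilde\ell(2,a)=\tilde\ell(a)$. Also $\ell(1,b)\ge\dim A-(NF-\ell(b))$, because $\ell(1,b)$ is the dimension of the intersection of $A$ with a space of dimension $\ell(b)$.

Apply \eqref{eq:cluster} to the segment that ends at $(1,b)$, for which $\kappa_1=b$ and $\kappa_2=b-1$. By \eqref{eq:parts1} and \eqref{eq:parts2},
\[
N\,\E_i\big[(b+1)\dim Y_i(A)+b\,\tilde\ell(b)\big]\ge(K-b)\,\ell(1,b)-K^2F .
\]
Averaging over the other demands and using \eqref{eq:rigid} proves \eqref{eq:expand}. Taking $A=\ker Z_i$ gives the bound on $R_0$ in \eqref{eq:face}.

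\subsection{The First Layer and the Threshold}

Now apply Lemma~\ref{lem:profile} with $n$ in place of $K$. Use $V=\cW$, the trivial flag, $U_i=\ker Z_i$, $\Phi=X$ and $\Psi_i=Y_i$. The first condition in \eqref{eq:code} is the hypothesis of part (d). In this subsection $\cE$, $p$ and $\tilde p$ refer to this system.

Fix $D=\{a\le k\}$ with $k<n$, and let
\[
A'_i=\{v(z_i):v\in\cE(D),\ v(z_{i'})\in G_{i'}\text{ for all }i'\ne i\}.
\]
This space does not depend on the demands of cluster $i$. By \eqref{eq:G}, it has codimension $o(NF)$ in $\{v(z_i):v\in\cE(D)\}$. Imposing the further conditions $Y_{i'}v(z_{i'})=0$ removes at most $\sum_{i'}\dim Y_{i'}(G_{i'})$ dimensions. By \eqref{eq:G} and \eqref{eq:expand}, the space $A_i$ of part (d) therefore satisfies
\[
\E\dim Y_i(A_i)\ge\E\dim Y_i(A'_i)-o(F)\ge\frac{r(b)}{N}\dim\{v(z_i):v\in\cE(D)\}-o(F).
\]
Parts (c) and (d) now give, for every $k<n$,
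\[
\E\sum_{a\le k}(a+1)\tilde p(a+1)\ge\frac{r(b)}{N}\sum_{a\le k}(n-a)p(a)-o(F).
\]
Combine these inequalities with the decreasing weight $1/(a+1)$, as for \eqref{eq:single}. The distribution $p/(NF)$ has mean at most $nm+o(1)$. Jensen's inequality gives $R_1\ge r(b)\,r_n(nm)-o(1)$. This proves \eqref{eq:face}.

By \eqref{eq:delay}, \eqref{eq:face} and Lemma~\ref{lem:pipe}, the full-duplex delay equals $r(b)$ exactly when $r_n(nm)\le1$.
\begin{itemize}
\item If $n=2s+1$, then $r_n(s)=1$.
\item If $n=2s$, then $r_n(s-1)=(s+1)/s$ and $r_n(s)=s/(s+1)$. So $r_n$ takes the value $1$ at $2s^2/(2s+1)$.
\end{itemize}
In both cases the condition is $m\ge s/(2s+1)$.

A half-duplex delay of $r(b)$ forces $R_2=r(b)$ and $R_0=0$ in the limit. By \eqref{eq:face} this forces $m=1$. At $m=1$ the relays achieve this delay with the MN scheme. \qed

\section{Conclusions}\label{sec:concl}

For linear codes and large libraries, window schemes are optimal in the two-layer network up to a fraction $1/(K_1+1)$ of the library in relay memory. As the number of relays grows, this gives the exact region and the exact full-duplex and half-duplex delays. In that limit linear coded placement gains nothing over uncoded placement. For integer $K_2M_2/N<K_2$, the saturation observed in \cite{WWCC} begins at $M_1/N=s/(2s+1)$ with $s=\lfloor K_1/2\rfloor$, and it requires full-duplex relays. We have not determined the whole region for finite $K_1$, or whether nonlinear codes can do better.

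\appendices

\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}

Choose a basis of $V$ adapted to the flag. Let $\tau(e)$ be the least $\tau$ with $e\in V_\tau$, and let $v_e$ denote the $e$-coordinate of $v$. Order the monomials $z^ae$ by their positions $(\tau(e),a)$, breaking ties by a fixed order of the basis.

Call a monomial \emph{leading} if it is the last monomial that occurs in some $v$ of degree at most $K$ with $v(z_j)\in U_j$ for all $j$. For an initial segment $D$, the space $\sum_Dz^aV_\tau$ is spanned by the monomials with position in $D$. Hence $\ell(\tau,a)$ is the number of leading monomials at $(\tau,a)$, and $\dim\cE(D)=\sum_D\ell(\tau,a)$.

\subsection{Parts (a) and (b)}

The polynomial $\prod_j(z-z_j)\,e$ shows that every $z^Ke$ is leading. This gives the bounds on $\ell$. By interpolation, the solutions of degree less than $K$ form a space of dimension $\sum_j\dim U_j$. Therefore
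\[
\sum_{\tau,a}a\,p(\tau,a)=K\dim V-\sum_{\tau,\,a<K}\ell(\tau,a)=\sum_j\codim U_j .
\]
For a trivial flag, multiplication by $z$ shows that $\ell(a)$ is nondecreasing. This proves (a).

For (b), let $g$ be nonincreasing up to $a_0$ and nondecreasing from $a_0$ on. Write $\ell(a)$ for $\ell(\tau,a)$. Then
\[
\sum_ag(a)p(\tau,a)=g(a_0)\ell(K)+\sum_{a<a_0}\ell(a)\big(g(a)-g(a+1)\big)+\sum_{a_0\le a<K}\big(\ell(K)-\ell(a)\big)\big(g(a+1)-g(a)\big).
\]
Both sums are nonnegative by (a).

\subsection{A Dimension Bound}

Let $\alpha=(\alpha_e)$ be a vector of integers. Let $\cE\langle\alpha\rangle$ be the space of polynomials $v$ with $\deg v_e\le\alpha_e$ for all $e$ and $v(z_j)\in U_j$ for all $j$. A negative bound means $v_e=0$. Let $\cE^j\langle\alpha\rangle$ be the same space without the condition at $z_j$. Write $\alpha-1$ for $(\alpha_e-1)$, and put
\[
\omega=\dim\frac{\cE\langle\alpha\rangle}{\cE\langle\alpha-1\rangle},\qquad
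x_j=\dim\frac{\cE^j\langle\alpha-1\rangle}{\cE\langle\alpha-1\rangle}.
\]
For $\alpha_e\ge0$, let $\mathrm{top}_e(v)$ be the coefficient of $z^{\alpha_e}$ in $v_e$. The common kernel of these functionals on $\cE\langle\alpha\rangle$ is $\cE\langle\alpha-1\rangle$. Call a set $I\subseteq\{e:\alpha_e\ge0\}$ \emph{separating} if the functionals indexed by $I$ already have this common kernel.

We claim that every separating set $I$ satisfies
\begin{equation}\label{eq:claim}
\dim\cE\langle\alpha-1\rangle+\sum_jx_j\le\sum_{e\in I}\alpha_e .
\end{equation}

Let $\Sigma$ be the span of $\cE\langle\alpha\rangle$ over the field $\F(z)$. For $\zeta\notin\{z_1,\dots,z_K\}$, evaluation at $\zeta$ has kernel $(z-\zeta)\cE\langle\alpha-1\rangle$ on $\cE\langle\alpha\rangle$, so it has rank $\omega$. There are infinitely many such $\zeta$. Hence $\Sigma$ has dimension $\omega$ over $\F(z)$.

Lift a basis of $\cE\langle\alpha\rangle/\cE\langle\alpha-1\rangle$ to polynomials $v^1,\dots,v^\omega$. Since $I$ is separating, there is a set $I'\subseteq I$ of size $\omega$ for which the matrix $(\mathrm{top}_e\,v^u)_{e\in I',\,u\in[\omega]}$ is invertible. Its determinant is the coefficient of $z^{\sum_{e\in I'}\alpha_e}$ in $\det(v^u_e)_{e\in I',\,u\in[\omega]}$. So the latter determinant is nonzero. It follows that the $v^u$ form a basis of $\Sigma$, and that projection onto the coordinates in $I$ is injective on $\Sigma$.

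Each $\cE^j\langle\alpha-1\rangle$ lies in $\Sigma$, because multiplication by $z-z_j$ maps it into $\cE\langle\alpha\rangle$. So the sum of these spaces embeds in the space of tuples $(v_e)_{e\in I}$ with $\deg v_e<\alpha_e$. That space has dimension $\sum_{e\in I}\alpha_e$.

On the sum, the map $v\mapsto(v(z_j)\bmod U_j)_j$ has kernel $\cE\langle\alpha-1\rangle$. It sends $\cE^j\langle\alpha-1\rangle$ into the $j$-th component. So the dimension of the sum is the left side of \eqref{eq:claim}. This proves the claim.

\subsection{Part (c)}

Take $\alpha_e=\kappa_{\tau(e)}$, so that $\cE\langle\alpha\rangle=\cE(D)$. Let $I_0$ be the set of $e$ for which $\alpha_e\ge0$ and $z^{\alpha_e}e$ is leading. Polynomials with these last monomials lie in $\cE(D)$. On them, the functionals $\mathrm{top}_e$ with $e\in I_0$ form a triangular matrix with nonzero diagonal. So these functionals are independent, and $I_0$ extends to a separating set $I$ of size $\omega$.

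Evaluation at $z_j$ has kernel $(z-z_j)\cE^j\langle\alpha-1\rangle$ on $\cE(D)$, so it has rank $\omega-x_j$. By \eqref{eq:claim},
\[
\sum_j(\omega-x_j)\ge K\omega-\sum_{e\in I}\alpha_e+\dim\cE(D)-\omega=\sum_{e\in I}(K-1-\alpha_e)+\dim\cE(D).
\]
The terms of the last sum are nonnegative because $D$ is proper. Keeping only those with $e\in I_0$ gives the right side of \eqref{eq:parts1}.

\subsection{Part (d)}

Work in the image system, and mark its spaces with a tilde. Take $\alpha_e=\kappa_{\tau(e)}+1$, so that $\tilde\cE\langle\alpha-1\rangle=\tilde\cE(D)$. Let $I$ be the set of $e$ for which $z^{\alpha_e}e$ is leading.

A polynomial in $\tilde\cE\langle\alpha\rangle\setminus\tilde\cE(D)$ has a monomial with position outside $D$. Since $D$ is an initial segment, its last monomial also has position outside $D$. That monomial must be $z^{\alpha_e}e$ for some $e$, and then $e\in I$. So $I$ is separating. By \eqref{eq:claim} and \eqref{eq:parts2},
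\[
\sum_jx_j\le\sum_D(a+1)\,\tilde p(\tau,a+1).
\]

It remains to show that $x_j\ge\dim\Psi_j(A_j)$. Let $v\in\cE(D)$ satisfy $\Psi_{j'}v(z_{j'})=0$ for all $j'\ne j$. Then $\Phi v\in\tilde\cE^j\langle\alpha-1\rangle$. Suppose that $\Phi v$ lies in $\tilde\cE\langle\alpha-1\rangle$. Then $\Phi v(z_j)=\Phi u$ for some $u\in U_j\cap\ker\Psi_j$. So $v(z_j)-u\in U_j\cap\ker\Phi\subseteq\ker\Psi_j$, and hence $\Psi_jv(z_j)=0$. Thus the class of $\Phi v$, which lies in a space of dimension $x_j$, determines $\Psi_jv(z_j)$. \qed

\section{Proof of Lemma~\ref{lem:price}}\label{app:price}

For a given $\phi$, set $\Theta(0)=0$ and
\begin{equation}\label{eq:rec}
\Theta(a+1)=\max\Big\{\Theta(a),\ \frac{\phi+\nu\Theta(a)-c(a)}{r(a)}\Big\},\qquad0\le a<K .
\end{equation}
The function $\phi\mapsto\phi+\nu\Theta(K)$ is continuous and strictly increasing. It equals $0$ at $\phi=0$ and is at least $\Lambda$ at $\phi=\Lambda$. Choose the unique $\phi$ at which it equals $\Lambda$. For $a<K$ we have $\phi+\nu\Theta(a)\le\Lambda$ and $r(a)\ge1/K$. So $\Theta\le K\Lambda$.

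For $a<K$ we have $g(a)=c(a)+r(a)\Theta(a+1)-\nu\Theta(a)$. By \eqref{eq:rec}, $g(a)\ge\phi$, with equality whenever $\Theta(a+1)>\Theta(a)$. Also $g(K)=\mu K-\nu\Theta(K)\ge\phi$, because $\mu K\ge\Lambda$.

\subsection{Parts (b) and (c)}

If $\Theta\equiv0$, then $g=c$ is convex and $\phi=\Lambda\ge\sigma$. Both parts hold in this case.

Otherwise let $l$ be the first index with $\Theta(l+1)>\Theta(l)$. Let $k>l$ be the first index with $k=K$ or $\Theta(k+1)=\Theta(k)$. We examine $g$ on three ranges.
\begin{itemize}
\item For $a<l$ we have $g(a)=c(a)$. If $l\ge1$, then $c(l)<\phi\le c(l-1)$. By convexity, $c$ is nonincreasing on this range.
\item For $l\le a<k$ we have $g(a)=\phi$.
\item For $a\ge k$, consider the convex function $G(a)=c(a)+(r(a)-\nu)\Theta(k)$. We have $G(k-1)\le g(k-1)=\phi$ and $G(k)=g(k)\ge\phi$. So $G$ is nondecreasing and at least $\phi$ from $k$ on. Induction with \eqref{eq:rec} gives $\Theta(a)=\Theta(k)$ and $g(a)=G(a)$ on this range.
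\end{itemize}
This proves (b).

Let $\pi$ be the distribution \eqref{eq:pi} for the window $(l,k)$. Multiply $g(a)=\phi$ by $\pi_a$ and sum over $l\le a<k$. By \eqref{eq:balance} and $\Theta(l)=0$, the $\Theta$ terms telescope to $\nu\pi_k\Theta(k)=\pi_k(\Lambda-\phi)$. Hence
\[
\phi=\sum_{a=l}^{k-1}\pi_ac(a)+\pi_k\Lambda ,
\]
and (c) follows from \eqref{eq:cost}.

\subsection{Part (a)}

Put $\theta(a)=\Theta(a+1)-\Theta(a)$. Then $\theta(0)=f(0)-\rho$, and $\theta(a)=f(a)+a(f(a)-f(a-1))$ for $a\ge1$. Also
\[
g(a+1)-g(a)=\mu-f(a)-\nu\theta(a)+(K-a-1)\big(f(a+1)-f(a)\big),
\]
where the last term is absent for $a=K-1$.

Suppose that $f(x)<f(x+1)<\dots<f(y)$ is a maximal increasing run, with $0\le x<y\le K-1$. For $x<a\le y$ we have $\theta(a)>f(a)\ge0$, so $g(a)=\phi$. Maximality at the left end gives $\theta(x)\le f(x)$. Since $g\ge\phi$,
\[
0\le g(y+1)-g(y)\le\mu-(1+\nu)f(y),\qquad0\ge g(x+1)-g(x)\ge\mu-(1+\nu)f(x).
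\]
These give $f(y)\le f(x)$, a contradiction.

\subsection{Part (d)}

Let $\nu<\nu'$, and mark the quantities for $\nu'$ with primes. Suppose that $a$ is the least index with $\Theta'(a+1)>\Theta(a+1)$. Then $\Theta'(a)\le\Theta(a)\le\Theta(a+1)$. So the second term of \eqref{eq:rec} defines $\Theta'(a+1)$, and
\[
\phi'+\nu'\Theta(a)\ge\phi'+\nu'\Theta'(a)>\phi+\nu\Theta(a).
\]
Since $\nu'>\nu$, it follows that $\phi'+\nu'x>\phi+\nu x$ for all $x\ge\Theta(a)$. Induction with \eqref{eq:rec} then gives $\Theta'\ge\Theta$ at all indices after $a$. Therefore
\[
\Lambda=\phi'+\nu'\Theta'(K)\ge\phi'+\nu'\Theta(K)>\phi+\nu\Theta(K)=\Lambda,
\]
a contradiction. \qed

\section{Proof of Lemma~\ref{lem:decouple}}\label{app:decouple}

Fix distinct $\zeta_1,\dots,\zeta_n\in\F$. Let $H_k$ be the space of $\Omega$-valued polynomials of degree at most $k$ with $v(\zeta_i)\in B_i$ for all $i$. Let $[z^k]H_k$ be the space of their $z^k$-coefficients. By interpolation,
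\begin{equation}\label{eq:interp}
\sum_{k=0}^{n-1}\dim[z^k]H_k=\dim H_{n-1}=\sum_i\dim B_i .
\end{equation}
Define $H'_k$ in the same way from the $B'_i$. The map $\Phi$ sends $H'_k$ into the corresponding space for the subspaces $\Phi(B'_i)$. Applying \eqref{eq:interp} to those subspaces gives
\begin{equation}\label{eq:image}
\sum_i\dim\Phi(B'_i)\ge\sum_{k=0}^{n-2}\dim\Phi\big([z^{k+1}]H'_{k+1}\big).
\end{equation}
We show that $[z^{k+1}]H'_{k+1}$ nearly contains a fixed large subspace of $[z^k]H_k$.

Fix $k$, and let $G_i=\{v\in H_k:v(\zeta_i)\in B'_i\}$. These are independent random subspaces of codimension at most $q$ in $H_k$. For a fixed subspace $Q\subseteq H_k$, put
\[
\chi_i(Q)=\E\dim Q/(Q\cap G_i).
\]
Each $\chi_i$ is nondecreasing under inclusion and takes values in $[0,q]$.

Let $H\subseteq H_k$ minimize $\sum_i\chi_i(H)-\eta\dim H$. Comparing with $H_k$ gives $\dim H_k/H\le nq/\eta$. Comparing with a subspace $Q\subseteq H$, and using monotonicity of the other terms, gives
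\begin{equation}\label{eq:reg}
\chi_i(Q)\ge\chi_i(H)-\eta\dim H/Q .
\end{equation}

Define
\[
Q_0=H\cap\bigcap_{i'}G_{i'},\qquad Q_i=H\cap\bigcap_{i'\ne i}G_{i'},\qquad Q_*=\sum_{i=1}^nQ_i .
\]
The space $Q_i$ is independent of $G_i$ and has codimension at most $nq$ in $H$. So \eqref{eq:reg} gives $\E\dim Q_i/Q_0\ge\chi_i(H)-\eta nq$.

The map $H\to\bigoplus_iH/(H\cap G_i)$ has kernel $Q_0$ and sends $Q_i$ into the $i$-th summand. Hence $\dim Q_*/Q_0=\sum_i\dim Q_i/Q_0$ and $\E\dim H/Q_0\le\sum_i\chi_i(H)$. It follows that
\[
\E\dim H/Q_*\le\eta n^2q .
\]

For each $i$ we have $(z-\zeta_i)Q_i\subseteq H'_{k+1}$. Therefore $[z^k]Q_*\subseteq[z^{k+1}]H'_{k+1}$. The space $H$ is not random, so the hypothesis on $\Phi$ applies to $[z^k]H$. Thus
\begin{align*}
\E\dim\Phi\big([z^{k+1}]H'_{k+1}\big)&\ge\E\dim\Phi\big([z^k]H\big)-\eta n^2q\\
&\ge\gamma\Big(\dim[z^k]H_k-\frac{nq}{\eta}\Big)-\eta n^2q .
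\end{align*}
Sum this over $0\le k\le n-2$, and use \eqref{eq:image} and \eqref{eq:interp}. The term $k=n-1$ of \eqref{eq:interp} is at most $\dim\Omega$. This proves the lemma. \qed

\end{document}
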